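# A Randomized Active Set Limited Memory BFGS Algorithm That Avoids Strict Saddles for All Robbins–Monro Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Liu, Li and Zhang for their active set stochastic L-BFGS algorithm concerns only the gradient, so it allows convergence to a saddle point. We show that the active set test can cause this to happen. For every memory size, the iterates can converge to a nondegenerate saddle of a smooth finite sum with probability arbitrarily close to one, even under isotropic Gaussian noise. We then prove that drawing the threshold of the test from an arbitrarily short interval removes this failure. If the sample Hessians are Lipschitz and the gradient carries an arbitrarily small Gaussian perturbation, the probability of converging to a strict saddle is zero. This holds for every memory size, batch size and Robbins–Monro step sequence, with the matrix rebuilt at each iteration.

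**Keywords:** nonconvex stochastic optimization; limited memory BFGS method; cautious update; strict saddle; averaging

## 1. Introduction

Training a machine learning model usually amounts to solving

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x,\tau)],\tag{1}$$

where $F(\cdot,\tau)$ is the possibly nonconvex loss on a random mini-batch $\tau$ of fixed size. Finite sums are a special case. The stochastic approximation method of Robbins and Monro [1] follows a sampled gradient $g_k$, with deterministic step sizes satisfying

$$\alpha_k>0,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty.\tag{2}$$

Stochastic quasi-Newton methods use the iteration $x_{k+1}=x_k-\alpha_kH_kg_k$, where $H_k$ is built from curvature pairs. Early methods and analyses appear in [2–4]. Wang, Ma, Goldfarb and Liu [5] treated nonconvex problems by damping, and Sun and Wei [6] obtained complexity bounds under non-uniform smoothness.

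In [7], Liu, Li and Zhang combined a modified secant vector, based on [8], with an active set that retains a pair only if its curvature reaches a threshold $m$. This is a cautious update in the sense of [9]. Their main theorem [7, Theorem 2] states that, for sufficiently small Robbins–Monro steps, the resulting LMLBFGS algorithm satisfies

$$\liminf_{k\to\infty}\mathbb E\|\nabla f(x_k)\|^2=0.\tag{3}$$

General theory upgrades this to $\nabla f(x_k)\to0$ [10] and, under further conditions, to convergence of the iterates [11]. These results do not exclude a *strict saddle*, meaning a critical point whose Hessian has a negative eigenvalue.

For stochastic gradient descent, saddle avoidance goes back to Pemantle [12] and Brandière and Duflo [13]; see also [14]. Qiu, Ma, Milzarek and Zhang [15] recently weakened the requirements on noise and smoothness. The closest results for preconditioned methods concern adaptive scalings that stabilize near the limit [16,17] and smooth Riemannian metrics [18]. An L-BFGS matrix is different. It keeps fluctuating even if the iterates converge, it determines the directions from which its successors are built, and it jumps when a pair crosses the threshold. This raises two questions:

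- Can these matrices trap the iterates at a strict saddle despite nondegenerate noise?
- Can such limits be excluded for all step sizes (2), while still updating the matrix at every iteration?

We answer both affirmatively. Theorem 2 adds almost sure saddle avoidance to conclusion (3). It requires Lipschitz sample Hessians, a small Gaussian perturbation and a random threshold. The step sizes need not be monotone or regular. To our knowledge, this is the first such theorem for stochastic L-BFGS. Theorem 4 shows that it fails with a fixed threshold. In particular, it cannot be deduced from the eigenvalue bounds and predictability of $H_k$ used in [5,7].

The main step is to prove that the L-BFGS memory has a Lipschitz *mean metric*. Several tools are borrowed. Averaging by correctors comes from [19,20], comparing two trajectories near a saddle comes from [21], and smoothing a switch by dither is classical in control [22].

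Section 2 presents the algorithm and Section 3 proves convergence. Section 4 bounds the escape time, Section 5 gives the counterexample, and Section 6 concludes.

## 2. Premise Setting and Algorithm

### 2.1. The Randomized LMLBFGS Algorithm

Consider an ordered list of pairs $(s,y)$ with $s^Ty>0$. Its *L-BFGS matrix* is obtained by starting from $(s^Ty/y^Ty)I$, computed with the last pair, and applying

$$H\leftarrow\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}$$

for each pair in order. The matrix of the empty list is $I$.

Write $F_k=F(\cdot,\tau_k)$, $s_k=x_{k+1}-x_k$ and $y_k=\nabla F_k(x_{k+1})-\nabla F_k(x_k)$. The modified secant vector of [7] is

$$y_k^*=(1+\vartheta_k)y_k,\qquad \vartheta_k=\frac{\Delta_k\,s_k^Ty_k}{\max\{(s_k^Ty_k)^2,\|s_k\|^4\}},\tag{4}$$

where $\Delta_k=2[F_k(x_k)-F_k(x_{k+1})]+[\nabla F_k(x_k)+\nabla F_k(x_{k+1})]^Ts_k$.

**Algorithm 1.** Choose $x_1$, a memory size $r\ge1$, thresholds $0<m<m'$ and $\nu>0$. For $k=1,2,\dots$:

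1. Let $H_k$ be the L-BFGS matrix of the pairs $(s_j,y_j^*)$ with $\max\{1,k-r\}\le j<k$ and $\chi_j=1$.
2. Draw independently a batch $\tau_k$, a vector $\zeta_k\sim N(0,\nu^2I)$ and a threshold $m_k$ uniform on $[m,m']$.
3. Set $g_k=\nabla F_k(x_k)+\zeta_k$ and $x_{k+1}=x_k-\alpha_kH_kg_k$.
4. Set $\chi_k=1$ if $s_k^Ty_k^*\ge m_k\|s_k\|^2$, and $\chi_k=0$ otherwise.

Almost surely $s_k\neq0$. Storage and linear algebra per iteration remain $O(rd)$.

As in [5], each pair is computed on one batch and is first used at the next iteration. The formulas in [7] subtract gradients from different batches. However, estimates (41)–(42) there use Lipschitz bounds that require a common batch, and Assumption 4 there requires the lag. We also take the initial scaling from an accepted pair, so that it is positive.

### 2.2. The Memory at a Frozen Point

For the analysis, suppose the losses are twice differentiable. A *memory* $z$ is a list of $r$ triples $(\tau,w,\chi)$ with $\|w\|=1$ and $\chi\in\{0,1\}$. For $k>r$, the memory of the algorithm is

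$$z_k=\big((\tau_j,\ s_j/\|s_j\|,\ \chi_j)\big)_{j=k-r}^{k-1}.$$

Let $\Pi_w$ be the projection onto $\{y:w^Ty\ge m\}$. Define $H(x,z)$ as the L-BFGS matrix of the pairs $(w,\Pi_w(\nabla^2F(x,\tau)w))$, taken over the triples of $z$ with $\chi=1$.

Let $\psi$ be the distribution function of $m_k$. For fixed $x$, define a Markov kernel $P_x$ on memories as follows. Draw $\tau$ and $\zeta$, and let $w$ be the direction of $-H(x,z)(\nabla F(x,\tau)+\zeta)$. Set $\chi=1$ with probability $\psi(w^T\nabla^2F(x,\tau)w)$. Then append $(\tau,w,\chi)$ to $z$ and delete the oldest triple.

## 3. Global Convergence Analysis

### 3.1. Basic Assumptions

Condition (2) is assumed throughout.

**Assumption 1.** The function $f$ is bounded below, and every $F(\cdot,\tau)$ has an $L$-Lipschitz gradient.

**Assumption 2.** For all $x$, $\mathbb E\nabla F(x,\tau)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\tau)-\nabla f(x)\|^2\le\sigma^2$.

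**Assumption 3.** Every $F(\cdot,\tau)$ has an $L_2$-Lipschitz Hessian.

The first two assumptions are those used in the proof in [7]. The third is needed only for the second-order conclusions. The function $f$ inherits both Lipschitz bounds.

Let $\mathcal F_k$ be generated by the draws before iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Put $\nabla_k=\nabla f(x_k)$ and $\xi_k=g_k-\nabla_k$. Then $x_k$ and $H_k$ are $\mathcal F_k$-measurable, and

$$\mathbb E_k\xi_k=0,\qquad \mathbb E_k\|\xi_k\|^2\le\sigma^2+d\nu^2.$$

### 3.2. Key Propositions and Lemmas

We use the following special cases of known results.

**Proposition 1.** Let $f$ be bounded below with Lipschitz gradient. Let $x_{k+1}=x_k-\alpha_kH_k(\nabla_k+\xi_k)$, where (2) holds, $H_k$ is $\mathcal F_k$-measurable, $0\prec h_1I\preceq H_k\preceq h_2I$, $\mathbb E_k\xi_k=0$, and $\mathbb E_k\|\xi_k\|^2$ is uniformly bounded.

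(a) [10, Proposition 3] Almost surely, $f(x_k)$ converges and $\nabla_k\to0$.

(b) [11] Suppose also that $f$ is real analytic, $\mathbb E_k\|\xi_k\|^3$ is uniformly bounded, and $\alpha_k=ak^{-\beta}$ with $\beta\in(2/3,1]$. Then $x_k$ converges almost surely on the event that it is bounded.

**Lemma 1.** Under Assumption 1, there are $h_1,h_2>0$ with $h_1I\preceq H_k\preceq h_2I$. If Assumption 3 also holds, the same bounds hold for $H(x,z)$, and

$$\|H(x,z)-H(x',z)\|\le C\|x-x'\|,\qquad \|H_k-H(x_k,z_k)\|\le C\delta_k,\tag{5}$$

where $\delta_k=\min\{1,\sum_{j=k-r}^{k-1}\|s_j\|\}$.

**Proof.** Let $\varphi(t)=F_k(x_k+ts_k)$. Then $\Delta_k=\varphi'(0)+\varphi'(1)-2\int_0^1\varphi'$, so $|\Delta_k|\le L\|s_k\|^2$. By (4), $|\vartheta_k|\le|\Delta_k|/\|s_k\|^2$. Hence $\|y_k^*\|\le L(1+L)\|s_k\|$.

Under Assumption 3, $\Delta_k=\int_0^1(2t-1)(\varphi''(t)-\varphi''(0))\,dt$. Thus $|\vartheta_k|\le L_2\|s_k\|$, and

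$$\|y_k^*-\nabla^2F_k(x_k)s_k\|\le C\|s_k\|^2.\tag{6}$$

Dividing both vectors of a pair by $\|s\|$ does not change the L-BFGS matrix. All normalized pairs under consideration lie in the compact set

$$\{(w,y):\ \|w\|=1,\ w^Ty\ge m,\ \|y\|\le L(3+L)+m\}.$$

For each list length, the matrix is positive definite and depends smoothly on the pairs wherever every $w^Ty$ is positive. Compactness gives the eigenvalue bounds and Lipschitz dependence on the pairs.

The first inequality in (5) follows because $\Pi_w$ is nonexpansive. For the second, $\Pi_w$ fixes $y_j^*/\|s_j\|$ when pair $j$ is accepted and $w=s_j/\|s_j\|$. Now use (6) and $\|x_k-x_j\|\le\sum_{l=k-r}^{k-1}\|s_l\|$. ∎

For the rest of this subsection, Assumptions 1–3 hold, $x^*$ is a fixed strict saddle, and $\mathcal B$ is the closed unit ball about $x^*$. Constants $c,C>0$ may depend on the problem, $x^*$ and $r,m,m',\nu$. They do not depend on time indices or on the numbers $\rho$ and $R$ chosen below.

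**Lemma 2.** Let $x,x'\in\mathcal B$ and let $z$ be any memory.

(a) $\|P_x(z,\cdot)-P_{x'}(z,\cdot)\|_{TV}\le C\|x-x'\|$.

(b) If $x_k\in\mathcal B$, the law of $z_{k+1}$ given $\mathcal F_k$ is within $C(\delta_k+\alpha_k)$ of $P_{x_k}(z_k,\cdot)$ in total variation.

(c) $P_x^r(z,\cdot)\ge cQ_x$ for a probability measure $Q_x$ independent of $z$.

**Proof.** Let $H,H'$ be symmetric with spectra in $[h_1,h_2]$. By Pinsker's inequality and the formula for Gaussian relative entropy, the total variation distance between $H(g+\zeta)$ and $H'(g'+\zeta)$ is at most

$$C\big((1+\|g\|)\|H-H'\|+\|g-g'\|\big).$$

Passing to directions does not increase this distance. Moreover, $\mathbb E\|\nabla F(x,\tau)\|$ is bounded on $\mathcal B$. By (5), the laws of the new $(\tau,w)$ therefore differ by at most $C\|x-x'\|$ in (a) and $C\delta_k$ in (b).

The function $\psi$ is Lipschitz. Hence the acceptance probabilities differ by at most $C\|x-x'\|$ in (a). By (6), they differ by at most $C\|s_k\|$ in (b), and $\mathbb E_k\|s_k\|\le C\alpha_k$. This proves (a) and (b), and it is the only use of the random threshold.

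For (c), choose $B$ such that $\mathbb P(\|\nabla F(x,\tau)\|\le B)\ge1/2$ on $\mathcal B$. For such $\tau$, the density of $-H(x,z)(\nabla F(x,\tau)+\zeta)$ is bounded below on the unit ball, uniformly in $x$ and $z$. Thus the law of $w$ dominates a fixed multiple of the uniform law on the sphere. Given $(\tau,w)$, the law of $\chi$ does not involve $z$. So the law of each new triple dominates a fixed multiple of a probability measure independent of $z$. After $r$ transitions every triple has been replaced, which proves (c). ∎

By Doeblin's theorem, $P_x$ has a unique invariant law $\pi_x$. Define the mean metric and the deviations from it by

$$\bar H(x)=\int H(x,z)\,\pi_x(dz),\qquad G_l(x,z)=[P_x^lH(x,\cdot)](z)-\bar H(x).$$

**Lemma 3.** The map $\bar H$ is Lipschitz on $\mathcal B$, and $h_1I\preceq\bar H\preceq h_2I$. There is $\gamma\in(0,1)$ such that, on $\mathcal B$,

$$\|G_l(x,z)\|\le C\gamma^l,\qquad \|G_l(x,z)-G_l(x',z)\|\le C\gamma^l\|x-x'\|.$$

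**Proof.** The eigenvalue bounds pass to the average. For the rest we argue entrywise. Lemma 2(c) gives $\operatorname{osc}(P_x^lh)\le C\gamma_0^l\operatorname{osc}(h)$ for bounded $h$ and some $\gamma_0\in(0,1)$. This proves the first estimate.

Lemma 2(a) gives $\|(P_x-P_{x'})h\|_\infty\le C\|x-x'\|\operatorname{osc}(h)$. Insert both bounds into

$$P_x^l-P_{x'}^l=\sum_{j=0}^{l-1}P_x^j(P_x-P_{x'})P_{x'}^{l-1-j}.$$

Then $(P_x^l-P_{x'}^l)h$ has supremum norm at most $C\|x-x'\|\operatorname{osc}(h)$ and oscillation at most $Cl\gamma_0^l\|x-x'\|\operatorname{osc}(h)$. Letting $l\to\infty$ gives $\|\pi_x-\pi_{x'}\|_{TV}\le C\|x-x'\|$. With (5), this shows that $\bar H$ is Lipschitz.

These bounds also show that $G_l(x,\cdot)-G_l(x',\cdot)$ has oscillation at most $C(l+1)\gamma_0^l\|x-x'\|$. Its $\pi_x$-mean is $(\pi_{x'}-\pi_x)G_l(x',\cdot)$, whose norm is at most $C\gamma_0^l\|x-x'\|$. Any $\gamma\in(\gamma_0,1)$ now works. ∎

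Put $b(x)=\bar H(x)\nabla f(x)$. On $\mathcal B$ the iteration reads

$$x_{j+1}=x_j-\alpha_jb(x_j)-\alpha_j(H_j-\bar H(x_j))\nabla_j-\alpha_jH_j\xi_j.\tag{7}$$

Choose $n_0>r$ such that $\alpha_j\le\min\{1,1/(h_2L)\}$ for $j\ge n_0$. Define the *windows* $[n_i,n_{i+1})$ by taking $n_{i+1}$ minimal with $\sum_{j=n_i}^{n_{i+1}-1}\alpha_j\ge1$. This sum is at most $2$, and

$$V_i:=\sum_{j=n_i}^{n_{i+1}-1}\alpha_j^2\longrightarrow0.$$

Let $U$ be the closed ball of radius $\rho\le1/2$ about $x^*$. For $j$ in window $i$, let $I_j$ be the indicator that $x_{n_i},\dots,x_j\in U$. With maxima over $n_i\le k\le n_{i+1}$, set

$$A_i=\max_k\Big\|\sum_{j=n_i}^{k-1}I_j\alpha_j(H_j-\bar H(x_j))\nabla_j\Big\|,\qquad M_i=\max_k\Big\|\sum_{j=n_i}^{k-1}I_j\alpha_jH_j\xi_j\Big\|.$$

**Lemma 4.** We have $\mathbb E_{n_i}M_i\le C\sqrt{V_i}$ and $\mathbb E_{n_i}A_i\le C(\rho\sqrt{V_i}+V_i)$.

**Proof.** The first bound is Doob's inequality. For the second, write $n=n_i$, $N=n_{i+1}$ and $V=V_i$. For $n\le j\le N$ define

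$$W_j(x,z)=\sum_{l=j}^{N-1}\alpha_lG_{l-j}(x,z)\nabla f(x),\qquad \bar\alpha_j=\sum_{l=j}^{N-1}\alpha_l\gamma^{l-j}.$$

Young's convolution inequality gives $\sum_j\bar\alpha_j^2\le CV$. Also $\alpha_j+\bar\alpha_{j+1}\le C\bar\alpha_j$. On $U$, Lemma 3 shows that $\|W_j\|\le C\rho\bar\alpha_j$ and that $W_j$ is $C\bar\alpha_j$-Lipschitz in $x$. By construction,

$$\alpha_jG_0(x,z)\nabla f(x)=W_j(x,z)-[P_xW_{j+1}(x,\cdot)](z).$$

Let $\hat x$ denote the projection of $x$ onto $U$. When $I_j=1$,

$$\begin{aligned}
\alpha_j(H_j-\bar H(x_j))\nabla_j={}&W_j(x_j,z_j)-W_{j+1}(\hat x_{j+1},z_{j+1})\\
&+W_{j+1}(\hat x_{j+1},z_{j+1})-W_{j+1}(x_j,z_{j+1})\\
&+W_{j+1}(x_j,z_{j+1})-\mathbb E_jW_{j+1}(x_j,z_{j+1})\\
&+\mathbb E_jW_{j+1}(x_j,z_{j+1})-[P_{x_j}W_{j+1}(x_j,\cdot)](z_j)\\
&+\alpha_j(H_j-H(x_j,z_j))\nabla_j.
\end{aligned}$$

Multiply by $I_j$ and bound the expected maximal partial sum of each line.

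The first line telescopes and contributes at most $C\rho\sqrt V$. The second contributes at most $C\sum_j\bar\alpha_j\alpha_j\le CV$. The third consists of martingale differences bounded by $C\rho\bar\alpha_j$, so it contributes at most $C\rho\sqrt V$.

By Lemma 2(b) and (5), the last two lines have norm at most $C\rho\bar\alpha_j(\delta_j+\alpha_j)$. The first $r$ indices contribute at most $C\rho\sqrt V$, since $\delta_j\le1$. For the others, $\mathbb E_n[I_j\delta_j]\le C\sum_{l=1}^r\alpha_{j-l}$. By Cauchy–Schwarz they contribute at most $CV$. ∎

Call window $i$ *leading* if $V_l\le2V_i$ for all $l\ge i$. Every tail of the positive null sequence $(V_i)$ attains its maximum, so there are infinitely many leading windows.

**Lemma 5.** There are $\rho,c_*,C_*>0$ such that, for every leading window $i$ with $V_i\le\rho^2$,

$$\mathbb P\big(x_j\notin U\text{ for some }j\in[n_i,n_{i+N_i}]\ \big|\ \mathcal F_{n_i}\big)\ge c_*,\qquad N_i=\lceil C_*\log(1/V_i)\rceil.$$

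**Proof.** Put $V=V_i$. Condition on $\mathcal F_{n_i}$ and run two independent continuations of the algorithm, marking the second by primes. Let $D_j=x_j-x_j'$, so that $D_{n_i}=0$.

*Step 1: linearization.* Let $J=\bar H(x^*)\nabla^2f(x^*)$. Since $\bar H$ and $\nabla^2f$ are Lipschitz and $\nabla f(x^*)=0$,

$$\|b(x)-b(x')-J(x-x')\|\le C\rho\|x-x'\|\qquad(x,x'\in U).$$

Suppose both runs lie in $U$ throughout window $l$. Then (7) gives

$$D_{j+1}=(I-\alpha_jJ)D_j+O(\alpha_j\rho\|D_j\|)+\varepsilon_j,$$

where $\varepsilon_j$ is the difference of the last two terms of (7) between the runs. Write $|\varepsilon|_l$ for the largest norm of a partial sum of the $\varepsilon_j$ from the start of the window. Then

$$|\varepsilon|_l\le E_l:=A_l+M_l+A_l'+M_l'.$$

Gronwall's inequality gives $\|D_j\|\le C(\|D_{n_l}\|+|\varepsilon|_l)$ in the window. With $\Phi_j=\prod_{t=j}^{n_{l+1}-1}(I-\alpha_tJ)$, it follows that

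$$D_{n_{l+1}}=\Phi_{n_l}D_{n_l}+\sum_j\Phi_{j+1}\varepsilon_j+O\big(\rho(\|D_{n_l}\|+|\varepsilon|_l)\big).\tag{8}$$

Since $\sum_j\|\Phi_{j+1}-\Phi_j\|\le C$, summation by parts gives, for any sequence $\varepsilon$,

$$\Big\|\sum_j\Phi_{j+1}\varepsilon_j\Big\|\le C|\varepsilon|_l.\tag{9}$$

*Step 2: growth of the separation.* The matrix $J$ is self-adjoint for the Euclidean norm $\|x\|_*=\|\bar H(x^*)^{-1/2}x\|$. It has a negative eigenvalue by Sylvester's law of inertia. Let $-\lambda$ be the negative eigenvalue closest to zero, with eigenvector $e$ normalized by $\|e\|_*=1$.

Split $D=D^-+D^+$ along the negative and nonnegative spectral subspaces, and put $q(D)=\|D^-\|_*-\|D^+\|_*$. The matrix $\Phi_{n_l}$ expands the first component by at least $1+\lambda$ and does not expand the second. If $q(D)\ge0$, then $\|D\|\le C\|D^-\|_*$.

Put $\mu=1+\lambda/2$. For small $\rho$, (8) and (9) show that $q(D_{n_l})\ge0$ implies

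$$q(D_{n_{l+1}})\ge\mu q(D_{n_l})-C_1E_l.$$

Let $Z=C_1\sum_{l\ge1}\mu^{-l}E_{i+l}$ and suppose that

$$q(D_{n_{i+1}})\ge Z+\sqrt V.\tag{10}$$

By induction, $q(D_{n_{i+1+N}})\ge\mu^N\sqrt V$ as long as both runs remain in $U$. But $q(x-x')\le C$ for $x,x'\in U$. For a suitable $C_*$, one run must therefore leave $U$ by time $n_{i+N_i}$.

*Step 3: creating the separation.* For $R>0$ and $j$ in window $i$, define the predictable shifts and their likelihood ratio by

$$\theta_j=-\frac{R\alpha_j}{\sqrt V}H_j^{-1}e,\qquad \mathcal L=\exp\Big(\sum_j\frac{\theta_j^T\zeta_j}{\nu^2}-\sum_j\frac{\|\theta_j\|^2}{2\nu^2}\Big).$$

Since $\sum_j\|\theta_j\|^2\le CR^2$, we have $\mathbb E\mathcal L=1$ and $\mathbb E\mathcal L^2\le K_R:=\exp(CR^2)$. The probability measure $d\tilde{\mathbb P}=\mathcal L\,d\mathbb P$ thus satisfies

$$\tilde{\mathbb P}(\mathcal E)^2\le K_R\,\mathbb P(\mathcal E)\quad\text{for every event }\mathcal E.\tag{11}$$

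Under $\tilde{\mathbb P}$, the vector $\zeta_j-\theta_j$ is conditionally $N(0,\nu^2I)$, and all other draws keep their conditional laws.

Let $\tilde M_i$ be $M_i$ with $\xi_j-\theta_j$ in place of $\xi_j$. If both runs lie in $U$ throughout window $i$, then

$$\varepsilon_j=R\alpha_j^2V^{-1/2}e+\tilde\varepsilon_j,\qquad |\tilde\varepsilon|_i\le A_i+\tilde M_i+A_i'+M_i'.$$

The first term contributes to the sum in (8) a multiple of $e$ with coefficient at least $R\sqrt V$. For small $\rho$, (8) and (9) yield

$$q(D_{n_{i+1}})\ge\tfrac12R\sqrt V-C_2A_i-Y,\qquad Y=C_2(\tilde M_i+A_i'+M_i').\tag{12}$$

Under $\tilde{\mathbb P}$, Doob's inequality applies to $\tilde M_i$. Lemma 4 still applies to the second run and to all later windows of the first run. Because window $i$ is leading, we obtain $\tilde{\mathbb E}(Y+Z)\le C_3\sqrt V$, with $C_3$ independent of $R$ and $\rho$.

Now fix $R=2(4C_3+C_2+1)$. Lemma 4 and $V\le\rho^2$ give $\mathbb P(A_i>\sqrt V)\le C\rho$. By (11), we can then fix $\rho$ so small that $\tilde{\mathbb P}(A_i>\sqrt V)\le1/4$. By Markov's inequality, the event

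$$\mathcal E=\{A_i\le\sqrt V,\ Y+Z\le4C_3\sqrt V\}$$

has $\tilde{\mathbb P}(\mathcal E)\ge1/2$. Hence $\mathbb P(\mathcal E)\ge1/(4K_R)$ by (11).

On $\mathcal E$, either a run leaves $U$ during window $i$, or (12) implies (10). In both cases a run leaves $U$ by time $n_{i+N_i}$. The two runs have the same law under $\mathbb P$, so the lemma holds with $c_*=1/(8K_R)$. ∎

### 3.3. Global Convergence Theorem

We first record the standard first-order conclusion, which contains (3).

**Theorem 1.** Under Assumptions 1 and 2, $f(x_k)$ converges almost surely, and $\nabla f(x_k)\to0$ almost surely and in mean square.

**Proof.** Lemma 1 and Proposition 1(a) give the almost sure statements. For large $k$, the descent lemma gives

$$f(x_{k+1})\le f(x_k)-\tfrac12h_1\alpha_k\|\nabla_k\|^2-\alpha_k\nabla_k^TH_k\xi_k+Lh_2^2\alpha_k^2\|\xi_k\|^2.$$

Taking expectations and summing shows that $\sum_k\alpha_k\mathbb E\|\nabla_k\|^2<\infty$. The martingale $\sum_k\alpha_k\nabla_k^TH_k\xi_k$ is therefore bounded in $L^2$, and the same inequality gives $\mathbb E\sup_kf(x_k)<\infty$. Since $\|\nabla_k\|^2\le2L(f(x_k)-\inf f)$, dominated convergence finishes the proof. ∎

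**Theorem 2 (main result).** Suppose Assumptions 1–3 hold. Run Algorithm 1 with any $x_1$, $r\ge1$, $0<m<m'$, $\nu>0$ and any step sizes satisfying (2). Then the conclusions of Theorem 1 hold, and

$$\mathbb P(x_k\text{ converges to a strict saddle of }f)=0.$$

More precisely, every strict saddle has a neighborhood $U$ such that, almost surely, $x_k\notin U$ for infinitely many $k$. The saddles may be degenerate and need not be isolated.

**Proof.** Take $U$ from Lemma 5, and let $\Omega_n=\{x_j\in U\text{ for all }j\ge n\}$. For every sufficiently late leading window, $\mathbb P(\Omega_n\mid\mathcal F_{n_i})\le1-c_*$. By Lévy's zero–one law [23], these conditional probabilities converge almost surely to the indicator of $\Omega_n$. Thus $\mathbb P(\Omega_n)=0$ for all $n$.

By the Lindelöf property, the interiors of countably many such neighborhoods cover all strict saddles. A sequence converging to a strict saddle eventually stays in one of them, and this has probability zero. ∎

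**Corollary 1.** In Theorem 2, suppose that $f$ is coercive and that one of the following holds:

(a) $f$ has at most countably many critical points;

(b) $f$ is real analytic, $\sup_x\mathbb E\|\nabla F(x,\tau)-\nabla f(x)\|^3<\infty$, and $\alpha_k=ak^{-\beta}$ with $\beta\in(2/3,1]$.

Then $x_k$ converges almost surely to a point $x_\infty$ with $\nabla f(x_\infty)=0$ and $\nabla^2f(x_\infty)\succeq0$. If all critical points are nondegenerate, $x_\infty$ is a strict local minimizer.

**Proof.** By Theorem 1 and coercivity, the iterates are almost surely bounded and their limit points are critical. Since $\sum_k\alpha_k^2\|\xi_k\|^2<\infty$ almost surely, $s_k\to0$. The set of limit points is therefore connected, and in case (a) it is a single point. In case (b), convergence follows from Proposition 1(b). Theorem 2 excludes a negative Hessian eigenvalue at the limit. ∎

Case (b) covers both regularized classification problems studied in [7, Section 5], for arbitrary data.

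## 4. The Complexity of Leaving a Saddle

Lemma 5 also gives an escape time for the step sizes in the complexity analysis of [7].

**Theorem 3.** Suppose Assumptions 1–3 hold and $\alpha_k=ak^{-\beta}$ with $a>0$ and $\beta\in(1/2,1)$. Every strict saddle has a neighborhood $U$ and a constant $C$ with the following property. For each $\epsilon\in(0,1/2)$ and all sufficiently large $n$,

$$\mathbb P\big(x_j\in U\text{ for all }n\le j\le n+Cn^\beta\log n\,\log(1/\epsilon)\ \big|\ \mathcal F_n\big)\le\epsilon.$$

**Proof.** For $l>i$, monotonicity gives $V_l\le2\alpha_{n_l}\le2\alpha_{n_{i+1}}\le2V_i$. Hence every window is leading.

For large $n$, a window meeting $[n,2n]$ contains $O(n^\beta)$ indices and has $\log(1/V_i)=O(\log n)$. One application of Lemma 5 therefore takes $O(n^\beta\log n)$ iterations. Apply it $\lceil c_*^{-1}\log(1/\epsilon)\rceil$ times in succession. For large $n$ all these attempts fit in $[n,2n]$, and the probability that they all fail is at most $\epsilon$. ∎

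## 5. A Counterexample for the Fixed Threshold

We now set $m_k\equiv m$, as in [7]. Lemma 1 and Theorem 1 remain valid. The perturbation can be viewed as a term $\zeta_k^Tx$ in the sample loss, which changes neither $y_k$ nor $\Delta_k$. The next result therefore also describes the unperturbed method on a problem with Gaussian gradient noise.

**Theorem 4.** For every $r\ge1$ there is $m_0>0$ such that the following holds for all $m\in(0,m_0]$ and $\nu>0$. There is a finite sum of $C^\infty$ losses on $\mathbb R^2$ that satisfies Assumptions 1–3 and has a nondegenerate saddle at $0$. For every $x_1$ in a nonempty open set, Algorithm 1 with batch size one, $m_k\equiv m$ and $\alpha_k=a/k$ satisfies

$$\lim_{a\downarrow0}\mathbb P(x_k\to0)=1.$$

**Proof.** *Step 1: the losses.* Let $S=2\begin{pmatrix}1&\eta\\ \eta&1\end{pmatrix}$, $w=(\cos\phi,\sin\phi)^T$ and $w_\perp=(-\sin\phi,\cos\phi)^T$. The L-BFGS matrix of the single pair $(w,Sw)$ is

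$$\frac1{w^TSw}\Big[ww^T+\frac{(w_\perp-tw)(w_\perp-tw)^T}{1+t^2}\Big],\qquad t=\frac{w_\perp^TSw}{w^TSw}.$$

Its off-diagonal entry is $-\frac\eta2\cos^22\phi+O(\eta^2)$. Fix $\eta\in(0,1/4)$ so small that the mean $\Gamma$ of this matrix over uniform $\phi$ has $\Gamma_{12}<0$.

Choose $C_r\ge1$ such that L-BFGS matrices of at most $r$ pairs with $s^Ty\ge\|s\|^2$ and $\|y\|\le4\|s\|$ have spectra in $[1/C_r,C_r]$. Fix $\kappa\in(0,1/(2C_r^2)]$ so small that $\omega=(\kappa,1)^T$ satisfies $(\Gamma\omega)_1<0$.

Let $p>0$ be a small rational number, fixed in Step 2, and put $m_0=p^2$. For $x=(u,v)$ define

$$f=\frac m8\Big(\kappa uv+\frac{v^2}2\Big),\qquad f_1=m\Big(\frac{\|x\|^2}2+\frac{u^3}6\Big),\qquad f_2=\frac m2x^TSx.$$

Define $f_3$ by $f=\frac12f_1+pf_2+(\frac12-p)f_3$, and sample the three losses with these weights. Multiply all four functions by a smooth compactly supported cutoff equal to one near $0$. Assumptions 1–3 hold, and $0$ is a nondegenerate saddle.

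Consider a step $s=(s_u,s_v)$ from $(u,v)$ inside a sufficiently small ball $B_0$ about $0$.

- A pair from $f_3$ is rejected, because $f_3$ is concave there and $|\vartheta|<1$.
- A pair from $f_2$ is accepted, with $y^*=mSs$.
- For $f_1$ we have $\Delta=ms_u^3/6$. Thus $s^Ty^*-m\|s\|^2=ms_u^2(u+\theta s_u)$ for some $\theta\in[1/2,2/3]$. Almost surely, the pair is accepted if $u>\|s\|$ and rejected if $u<-\|s\|$. Also $y^*=ms+o(\|s\|)$ as $x,s\to0$.

*Step 2: the mean drift.* For $k>2r$ let $\hat H_k=\mathbb E_{k-2r}H_k$. Write $x_{k-2r}=(u,v)$ and $\alpha=\alpha_{k-2r}$. The next $2r$ steps have conditional expected total length $O(\alpha)$.

If these steps stay in $B_0$, then either $H_k=I$ or $mH_k$ has spectrum in $[1/C_r,C_r]$. In both cases $(H_k\omega)_2\ge1/(2C_r)$. Hence $(\hat H_k\omega)_2\ge c>0$ when $\|(u,v)\|$ and $\alpha$ are small.

As $\|(u,v)\|+\alpha/|u|\to0$, uniformly in the history,

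$$m\hat H_k=\begin{cases}(1-2^{-r})I+O(p)+o(1),&u>0,\\ rp\,\Gamma+O(p^2)+o(1),&u<0,\end{cases}\tag{13}$$

where the $O$-constants depend only on $r$.

Indeed, for $u>0$, the loss $f_2$ occurs among the last $r$ samples with probability $O(p)$. Otherwise $mH_k=I+o(1)$ if $f_1$ occurs among them, and $mH_k=mI$ if it does not.

For $u<0$, only pairs from $f_2$ are accepted, apart from an event of probability $o(1)$. Two or more occur among the $2r$ samples with probability $O(p^2)$. If none occurs among the last $r$, then $mH_k=mI=O(p^2)$. In the remaining case there is exactly one, at some $j\ge k-r$. Then $H_j=I$, so the direction of $s_j$ is uniform up to $o(1)$ in total variation. This proves (13).

Fix $p$ so small that (13) gives $\operatorname{sign}(u)(\hat H_k\omega)_1\ge c>0$ in this limit. Put $d_k=\hat H_k\nabla_{k-2r}$, and note that $\nabla f(u,v)=\frac m8(v\omega+(0,\kappa u)^T)$. There are therefore $\epsilon_0\in(0,1)$ and $c_4,C_4>0$ such that, whenever $\alpha\le\epsilon_0$, $0<v\le\epsilon_0$ and $|u|\le\epsilon_0v$,

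$$\|d_k\|\le C_4v,\qquad (d_k)_2\ge c_4v,\tag{14}$$

and, if also $\alpha\le\epsilon_0|u|$,

$$\operatorname{sign}(u)(d_k)_1\ge c_4v.\tag{15}$$

*Step 3: removing the noise.* Write $x_{k+1}=x_k-\alpha_kd_k+\alpha_k\varepsilon_k$, where

$$\varepsilon_k=-H_k\xi_k-(H_k-\hat H_k)\nabla_{k-2r}-H_k(\nabla_k-\nabla_{k-2r}).$$

The first term is a martingale difference bounded in $L^2$. The second is a bounded martingale difference along each residue class modulo $2r$. The third has $L^2$ norm $O(\alpha_k)$. Hence $\sum_kk^{1/4}\alpha_k\varepsilon_k$ converges almost surely, and the supremum of its partial sums has $L^2$ norm $O(a)$.

Let $T_k=\sum_{j\ge k}\alpha_j\varepsilon_j$. Summation by parts shows that $\sup_kk^{1/4}\|T_k\|$ has $L^2$ norm $O(a)$. Also $\sum_kk^{1/2}\mathbb E\|s_k\|^2=O(a^2)$. With probability $1-O(a)$, all $\|T_k\|$ and $\|s_k\|$ are therefore at most $\sqrt a\,k^{-1/4}$.

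On this event, $\tilde x_k=x_k+T_k=(\tilde u_k,\tilde v_k)$ satisfies

$$\tilde x_{k+1}=\tilde x_k-\alpha_kd_k,\qquad \|\tilde x_k-x_{k-2r}\|\le C\sqrt a\,k^{-1/4}.\tag{16}$$

*Step 4: an invariant cone.* Let $\epsilon=\min\{\epsilon_0/4,c_4/C_4\}$. Take $0<v_1<\epsilon_0/4$ and $|u_1|<\epsilon v_1/2$. For sufficiently small $a$, we prove by induction on $k>2r$ that

$$|\tilde u_k|\le\epsilon\tilde v_k,\qquad \tfrac12v_1k^{-1/4}\le\tilde v_k\le2v_1.\tag{17}$$

The case $k=2r+1$ follows from (16). Given (17), we have $\|\tilde x_k-x_{k-2r}\|\le\epsilon\tilde v_k/4$. Thus (14) applies and gives

$$1-\frac{2C_4a}k\le\frac{\tilde v_{k+1}}{\tilde v_k}\le1-\frac{c_4a}{2k}.\tag{18}$$

This preserves the bounds on $\tilde v_k$ when $2C_4a\le1-2^{-1/4}$.

If $|\tilde u_k|\le\epsilon\tilde v_k/2$, a step of length at most $2C_4a\tilde v_k$ cannot leave the cone. Otherwise $u$ has the sign of $\tilde u_k$, and $|u|\ge\epsilon\tilde v_k/4\ge\alpha_{k-2r}/\epsilon_0$. The step is too short to change the sign of $\tilde u_k$. By (14) and (15), the increment of $|\tilde u_k|-\epsilon\tilde v_k$ is at most $-\alpha_k(c_4-\epsilon C_4)v\le0$. This proves (17).

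By (18), $\tilde v_k\to0$. Then (16) and (17) give $x_k\to0$. ∎

On the same problem, Theorem 2 gives $\mathbb P(x_k\to0)=0$ for every $m'>m$.

## 6. Conclusions

A fixed curvature threshold can make the mean L-BFGS matrix discontinuous, and the iterates can slide along the discontinuity into a saddle. With a random threshold and a small Gaussian perturbation, the mean matrix is Lipschitz. Strict saddles are then avoided almost surely for every Robbins–Monro step sequence, at the same order of cost per iteration.

The constants in our proofs deteriorate as $r$ grows and as $\nu$ or $m'-m$ decreases, and we have not optimized them. The variance-reduced algorithm of [7] is not treated here.

## References

1. Robbins, H.; Monro, S. A stochastic approximation method. *Ann. Math. Stat.* **1951**, *22*, 400–407.
2. Schraudolph, N.N.; Yu, J.; Günter, S. A stochastic quasi-Newton method for online convex optimization. AISTATS, 2007.
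3. Sunehag, P.; Trumpf, J.; Vishwanathan, S.V.N.; Schraudolph, N.N. Variable metric stochastic approximation theory. AISTATS, 2009.
4. Byrd, R.H.; Hansen, S.L.; Nocedal, J.; Singer, Y. A stochastic quasi-Newton method for large-scale optimization. *SIAM J. Optim.* **2016**, *26*, 1008–1031.
5. Wang, X.; Ma, S.; Goldfarb, D.; Liu, W. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM J. Optim.* **2017**, *27*, 927–956.
6. Sun, Z.; Wei, E. A stochastic quasi-Newton method for non-convex optimization with non-uniform smoothness. arXiv:2403.15244.
7. Liu, H.; Li, Y.; Zhang, M. An active set limited memory BFGS algorithm for machine learning. *Symmetry* **2022**, *14*, 378.
8. Wei, Z.; Li, G.; Qi, L. New quasi-Newton methods for unconstrained optimization problems. *Appl. Math. Comput.* **2006**, *175*, 1156–1188.
9. Li, D.-H.; Fukushima, M. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. *SIAM J. Optim.* **2001**, *11*, 1054–1064.
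10. Bertsekas, D.P.; Tsitsiklis, J.N. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* **2000**, *10*, 627–642.
11. Dereich, S.; Kassing, S. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.
12. Pemantle, R. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **1990**, *18*, 698–712.
13. Brandière, O.; Duflo, M. Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Stat.* **1996**, *32*, 395–427.
14. Mertikopoulos, P.; Hallak, N.; Kavis, A.; Cevher, V. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.
15. Qiu, J.; Ma, B.; Milzarek, A.; Zhang, J. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001.
16. Barakat, A.; Bianchi, P.; Hachem, W.; Schechtman, S. Stochastic optimization with momentum: Convergence, fluctuations, and traps avoidance. arXiv:2012.04002.
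17. Gadat, S.; Gavra, I. Asymptotic study of stochastic adaptive algorithm in non-convex landscape. arXiv:2012.05640.
18. Hsieh, Y.-P.; Karimi, M.R.; Krause, A.; Mertikopoulos, P. Riemannian stochastic optimization methods avoid strict saddle points. NeurIPS, 2023.
19. Benveniste, A.; Métivier, M.; Priouret, P. *Adaptive Algorithms and Stochastic Approximations*; Springer, 1990.
20. Kushner, H.J.; Yin, G.G. *Stochastic Approximation and Recursive Algorithms and Applications*; Springer, 2003.
21. Jin, C.; Ge, R.; Netrapalli, P.; Kakade, S.M.; Jordan, M.I. How to escape saddle points efficiently. ICML, 2017.
22. Zames, G.; Shneydor, N.A. Dither in nonlinear systems. *IEEE Trans. Autom. Control* **1976**, *21*, 660–667.
23. Durrett, R. *Probability: Theory and Examples*; Cambridge University Press, 2019.
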